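# Limits of estimating the misclassification probability of decision trees without a test sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the risk of a decision tree can be estimated from its $N$ training observations, when the distribution is unknown and any statistic is allowed. For the unpruned greedy tree (Gini or entropy criterion, any tie-breaking) on $\exp((\ln N)^C)$ binary features, no polynomial rate is possible. Every estimate, for some noise-free distribution, errs by an inverse power of $\ln N$ with probability at least $1/2-o(1)$. In the worst case, the error rate of this tree on a rare class cannot be estimated asymptotically better than by the constant $1/2$. For trees that minimize empirical risk, polynomially many features and a suitable budget of order $N/\ln N$ splits already exclude uniformly consistent estimation.

## 1 Introduction

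A test sample measures the quality of a classifier at the price of withholding data from it. Empirical risk, cross-validation and the bootstrap are attempts to avoid this price. How well such attempts can succeed depends on the classification method.

Nedelko [1] observed that the Vapnik–Chervonenkis (VC) estimates [2] are nearly tight under three conditions:

1) nothing is known about the distribution;

2) the sample is used only through the empirical risk;

3) the method is known only through its complexity.

He dropped the third condition and found the maximal bias of empirical risk for the histogram classifier. He then turned to greedy decision trees and calibrated leave-one-out confidence bounds for them by simulation. This raises a question: once both 2) and 3) are dropped, can the risk of a tree be estimated accurately for all distributions?

For the histogram classifier it can. Leave-one-out has mean squared error $O(N^{-1/2})$, whatever the number of cells [3, Chapter 24]. We show that high-dimensional trees behave differently.

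Our main result concerns the usual unpruned greedy tree [4, 5] on $d$ binary features. Even when $\ln d$ is only a power of $\ln N$, no estimate of its risk has distribution-free accuracy $N^{-\alpha}$, for any $\alpha>0$. The second result concerns trees that minimize empirical risk. With $d$ a large enough power of $N$ and a suitable number of splits, their risk has no uniformly consistent estimate.

The closest earlier work is by Gastpar, Nachum, Shafer and Weinberger [6, 7]. They proved that risk cannot be estimated for learners that prefer linear functions over a finite field, or more generally a large family of nearly orthogonal functions. Feldman et al. [8] place risk estimation in a general framework of data-dependent events. Lower bounds specific to cross-validation are given in [9]. We know of no earlier result that excludes every polynomial rate for a greedy tree with subexponentially many features.

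Like [6], we use linear algebra at the point where the sample is just large enough to determine a solution but too small to check it. We take this idea in the form of Shamir's secret sharing [10]. The difficulty is that a greedy tree only compares counts. We make it perform the algebra by simulating a circuit, in the manner of P-completeness proofs for greedy algorithms [11], and we must do so on a random sample and with nearly linear overhead. The second result uses a planted model and a second moment calculation related to those of group testing [12].

## 2 Formulation of the problem

Let $X=\{0,1\}^d$ and $Y=\{0,1\}$. Let $V$ be an i.i.d. sample of size $N$ from a distribution $\mathsf P$ on $X\times Y$. A method builds from $V$ a decision function $\lambda$. Its risk and its error rate on class 1 are

$$R=\mathsf P(\lambda(x)\ne y),\qquad R_1=\mathsf P(\lambda(x)=0\mid y=1).$$

Here $(x,y)$ is a new observation, so both quantities depend on $V$. Each split of a tree tests one feature.

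An *estimate* $\hat R$ is any function, possibly randomized, of the sample and the tree. Its running time is not restricted. It is a *confidence bound of level* $\eta$ if $\mathsf P(R\le\hat R)\ge\eta$ for every distribution. The same terms apply to $R_1$. All limits are taken as $N\to\infty$.

## 3 Greedy trees

### 3.1 Description

Let $\varphi(q)=q(1-q)$ (Gini) or $\varphi(q)=-q\ln q-(1-q)\ln(1-q)$ (entropy). Put $I(a,z)=(a+z)\varphi(a/(a+z))$ and $I(0,0)=0$.

Suppose a node has $n$ sample points, $m$ of them of class 1. A feature *holds* the points of the node on which it equals 1. If it holds $a$ points of class 1 and $z$ points of class 0, its gain is

$$G(a,z)=I(m,n-m)-I(a,z)-I(m-a,n-m-z).$$

The greedy method splits the node by a feature of maximal gain if that gain is positive. Otherwise the node becomes a leaf with the majority label. Ties are broken by any rule based on the sample, possibly randomized.

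**Theorem 1.** *There are a constant $C$ and a sequence $\delta_N\to0$ such that the following holds for either criterion, all large $N$, and all $d\ge\exp((\ln N)^C)$. There is a finite family of distributions, all with zero Bayes risk and the same value $\pi_1=\mathsf P(y=1)\ge(\ln N)^{-C}$, with two properties.*

*(a) For every tie-breaking rule and every estimate $\hat R$, some member of the family satisfies*
$$\mathsf P\big(|\hat R-R|\ge(\tfrac12-\delta_N)\pi_1\big)\ge\tfrac12-\delta_N.$$

*(b) For every tie-breaking rule and every estimate $\hat R_1$, some member satisfies*
$$\mathsf P\big(|\hat R_1-R_1|\ge\tfrac12-\delta_N\big)\ge\tfrac12-\delta_N.$$

The idea is as follows. Almost every point of class 1 carries shares of many independent secrets. Each secret is either genuine or fake. Secret number $\nu$ can be decoded from $\nu$ such points, but checking it takes $\nu+1$. We force the tree to measure the number $M$ of these points, read them, decode secret $M$, and classify by the result. Its risk then depends on a bit that the sample does not reveal.

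We first record some properties of the gain. Let $\pi=m/n\in(0,1)$ and $s=a+z$. Put $D(q)=\varphi(\pi)+\varphi'(\pi)(q-\pi)-\varphi(q)$. This is $(q-\pi)^2$ for Gini and the Bernoulli relative entropy for entropy. Then

$$G(a,z)=sD(a/s)+(n-s)D\Big(\frac{m-a}{n-s}\Big).$$

In both cases $0\le D(q)\le|\varphi''(\pi)|(q-\pi)^2$. Hence, for $0<s<n$,

$$0\le G(a,z)-sD(a/s)\le|\varphi''(\pi)|\frac{(\pi s-a)^2}{n-s}.\tag{1}$$

Call a pair $(a,z)$, or a feature holding it, *rich* if $a>\pi(a+z)$ and *poor* otherwise.

**Lemma 1.** *(i) If $(a,z)$ is poor, then $G(a,z)\le G(0,z)$, and $G(a,z)<G(a,z')$ for $z'>z$.*

*(ii) If $(a,z)$ is rich, $a\le a'$ and $z/a>z'/a'$, then $G(a,z)<G(a',z')$.*

*Proof.* The function $I$ is concave, so $G$ is convex on the real rectangle $[0,m]\times[0,n-m]$. It is nonnegative and vanishes exactly on the diagonal $a=\pi(a+z)$. It therefore increases strictly as we move away from the diagonal parallel to either axis. This gives (i). For (ii), this fact and $G(0,0)=0$ give $G(a,z)<G(a,z'a/a')\le(a/a')G(a',z')$. ∎

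### 3.2 The distributions

We use the parameters

$$\ell=\lceil\ln N\rceil,\quad A=\ell^4,\quad b=\ell^5,\quad h=\ell^{C_2},\quad H=h\ell^{C_1},$$
$$K=\lfloor N/h\rfloor,\quad K_1=\lfloor N/(2H)\rfloor,\quad \pi_0=b/h.$$

The integer $C_1$ is chosen in Section 3.4, and the integer $C_2$ is then taken large enough. **Exponents written as $O(1)$ never depend on $C_2$.**

We describe a finite set of *objects*, each with a fixed class. A feature is the indicator of a set of objects. The estimate may be shown the sampled objects themselves, which only helps it. The *size* of a set is $N$ times its probability.

A *cell* consists of $N^3$ equally likely objects of one class. Class 0 is a union of at most $N$ disjoint cells, each of size at least $\ell^4$, listed in Section 3.4. Class 1 consists of two cells of size $A$, the *key* and the *anchor*, and of $K$ *blocks* of size $b$. The members of our family differ only inside the blocks.

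Let $T$ be the least power of two with $T\ge2bK$, so that $T\le N$. By Linnik's theorem [13], the least prime congruent to 1 modulo $q$ is at most $q^{O(1)}$. Taking for $q$ the least power of two that is at least $N^2$, we obtain a prime $p$ with $N^2<p\le N^{O(1)}$ and $2T\mid p-1$. Assign distinct $T$-th roots of unity $\alpha_{i,r}\in\mathbb F_p$ to the pairs $1\le i\le K$, $0\le r<2b$.

An object of block $i$ consists of the index $i$, a *tag* $\xi\in\mathbb F_p$, and *shares* $v_{\nu,r}\in\mathbb F_p$ for $1\le\nu\le T$, $0\le r<2b$. We choose a distribution at random by doing the following independently for each $\nu$.

1. Draw a fair bit $\theta_\nu$.
2. If $\theta_\nu=1$, let $f_\nu$ be a uniform polynomial of degree less than $\nu$. Otherwise let $f_\nu$ be a uniform function $\mathbb F_p\to\mathbb F_p$.
3. For each $i,r$, let $g_{\nu,i,r}(\xi)$ be $f_\nu(\alpha_{i,r})\xi^r$ plus an independent uniform polynomial of degree less than $r$.

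Under the resulting distribution, an object of block $i$ has a uniform tag $\xi$ and the shares $v_{\nu,r}=g_{\nu,i,r}(\xi)$.

Call a sample *regular* if:

- no object of a cell is drawn twice;
- the tags within each block are distinct;
- each cell or block of size $\mu$ receives $\mu$ points, to within $\ell\sqrt\mu$.

The Chernoff bound and the union bound show that the sample is regular with probability $1-o(1)$. Regularity does not depend on the shares.

For a regular sample, let $n_i$ be the number of points in block $i$ and let $M=\sum_i n_i\le T$. For $r<n_i$ the sample determines $g_{M,i,r}$, and hence $f_M(\alpha_{i,r})$. These are exactly $M$ values. Let $\hat f$ be the polynomial of degree less than $M$ that takes them. Let $\hat g_i$ be the polynomial of degree at most $n_i$ whose coefficient of $\xi^{n_i}$ is $\hat f(\alpha_{i,n_i})$ and which fits the $n_i$ observed shares $v_{M,n_i}$ of block $i$.

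**Lemma 2.** *Given a regular sample, $\theta_M$ is a fair bit. If $\theta_M=1$, then $\hat g_i=g_{M,i,n_i}$ for all $i$. If $\theta_M=0$, then with conditional probability at least $1-K/p$ we have $\hat g_i\ne g_{M,i,n_i}$ for all $i$.*

*Proof.* Condition on everything in the sample except the shares. This fixes $M$ and is independent of steps 1–3. Shares with $\nu\ne M$ are independent of all choices made for $\nu=M$.

For $r\ge n_i$, the uniform polynomial in step 3 makes the $n_i$ observed values of $g_{M,i,r}$ uniform and independent of $f_M$. So the sample depends on $f_M$ only through the $M$ values above. These values are independent and uniform under either value of $\theta_M$, which proves the first claim.

If $\theta_M=1$, then $\hat f=f_M$. If $\theta_M=0$, each $f_M(\alpha_{i,n_i})$ is still uniform given the sample, and so equals $\hat f(\alpha_{i,n_i})$ with probability $1/p$. ∎

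### 3.3 Computation by splitting

A *network* consists of gates in layers $1,\dots,B$, joined by wires that carry one bit each. A wire between two gates leads to a later layer. There may also be input and output wires. A gate has at most $w_{\rm in}$ incoming and $\omega$ outgoing wires, and computes an arbitrary function.

Given $\tau$, put $\sigma=10(w_{\rm in}+\omega)\tau$. We represent the network by cells of class 0. Each wire $e$ receives two cells $e^0,e^1$ of size $\tau$. Each gate of layer $j$ receives a cell of size $(B+1-j)\sigma$, its *pad*.

A gate has one feature for each assignment $(\beta_e)$ to its incoming wires. This feature is the union of

- the pad;
- the cells $e^{1-\beta_e}$ of the incoming wires;
- the cells $e^{\beta_e}$ of the outgoing wires, where $\beta_e$ is the bit computed by the gate.

Thus a bit $\beta$ is written on a wire by removing the points of $e^\beta$.

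**Lemma 3.** *Suppose that each pad contains its size in points, to within $\sigma/5$. Suppose that each wire cell contains $\tau$ points, to within $\tau/(100\omega)$, except that for an input wire $e$ with value $\beta$ the cell $e^\beta$ contains at most $\tau/(100\omega)$ points. Repeatedly choose a feature of the network holding the most points, and remove those points.*

*Then, until all gates have been used, the gates are used once each, layer by layer, with their correct assignments. Each feature so chosen holds at least $4\sigma/5$ points.*

*Proof.* We use induction on the steps. The wire cells of any feature contain at most $\sigma/5$ points. Let $j$ be the first layer with an unused gate. The features of such a gate hold at least $(B+1-j)\sigma-\sigma/5$ points. Features of later layers hold at most $(B-j)\sigma+2\sigma/5$, and features of used gates hold at most $\sigma/5$. So an unused gate of layer $j$ is chosen.

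Its incoming wires have already been written. Compared with the correct assignment, a wrong one loses at least $0.98\tau$ points on the incoming wires and gains at most $0.02\tau$ on the outgoing wires. ∎

### 3.4 The features

None of the features depends on the random choices in steps 1–3.

**The first network.** It has inputs $1,\dots,K_1$ and outputs $0,\dots,K_1$. Output $J$ equals 1 exactly when $J$ of the inputs are zero. An addition tree followed by comparisons computes this with $w_{\rm in}=\omega=2$, $K_1\ell^{O(1)}$ gates and $\ell^{O(1)}$ layers. We let all outputs leave from the last layer.

Take $\tau=2h$, so that $\sigma=80h$. Choose $C_1$ so that each feature of this network has size at most $H/\ell$ and its cells have total size at most $K_1H/\ell=o(N)$. The cell $e^1$ of output wire $J$ is called the *lock* $\Lambda_J$.

**Counters.** Put $\gamma=\pi_0H/A=\ell^{C_1+1}$ and

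$$u_0=\frac{6h}{5\ell},\qquad e_0=\begin{cases}4h/(3\ell)&\text{for Gini},\\ 2h\ln\gamma/(3\ell)&\text{for entropy},\end{cases}$$
$$H'=H+\lfloor e_0-u_0\rfloor,\qquad \Delta=\lceil h/\sqrt\ell\,\rceil.$$

Note that $0<H'-H=o(\Delta)$. Add one cell of size $u_0$, the *ballast*. For each input wire $e$ of the first network, add a cell of size $H-2h+2\Delta$, its *pool*. The *counter* of $e$ consists of all features of the following two types.

- Type 0: any $2h-\Delta$ objects of $e^0$, together with any $H-2h+\Delta$ objects of the pool.
- Type 1: the key and the ballast, together with any $2h-\Delta$ objects of $e^1$ and any $H'-2h+\Delta$ objects of the pool.

Let $a$ and $u$ be the numbers of points of a regular sample in the key and the ballast. The freely chosen objects can all be sample points. In that case the two types hold exactly $(0,H)$ and $(a,u+H')$. Comparing them measures $\pi$ very precisely.

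**Lemma 4.** *For each pair $(a,u)$ allowed by regularity there is a number $\pi^*(a,u)=(3/2+o(1))\pi_0$ with the following property. Consider a node with $n\ge N/3$ and $0.9\pi_0\le\pi\le2.1\pi_0$. If $|\pi-\pi^*|>(\pi_0H)^2/N$, then $G(a,u+H')-G(0,H)$ has the sign of $\pi-\pi^*$.*

*Proof.* Let $s=a+u+H'$ and $\rho=\pi/\pi_0$. We have $a=(1+o(1))A$ and $s-H=(1+o(1))e_0$. Put $F(\pi)=sD(a/s)-HD(0)$. For Gini,

$$F=\pi^2(s-H)-2\pi a+a^2/s=2\pi A\big(\tfrac23\rho-1+o(1)\big).$$

For entropy,

$$F=a\ln\frac a{\pi s}+(s-a)\ln\Big(1-\frac as\Big)-(s-H-a)\ln(1-\pi)=A\ln\gamma\,\big(\tfrac23\rho-1+o(1)\big).$$

In both cases, throughout the stated range,

$$F'(\pi)=|\varphi''(\pi)|\big(\pi(s-H)-a\big)\ge|\varphi''(\pi)|A/10.$$

So $F$ has a single root $\pi^*=(3/2+o(1))\pi_0$ there. Since $|\varphi''|$ varies by a factor less than 3 on this range, $|F(\pi)|\ge|\varphi''(\pi)|A|\pi-\pi^*|/30$. By (1), the difference of the gains is $F(\pi)+O(|\varphi''(\pi)|(\pi_0H)^2/N)$. As $A\to\infty$, the claim follows. ∎

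Let $\mathcal L_J$ be the set of $\nu\in\{1,\dots,T\}$ such that

$$|\nu-\pi^*(a,u)(N-JH)|\le2(\pi_0H)^2\tag{2}$$

for some pair $(a,u)$ allowed by regularity. There are at most $\sqrt h\,\ell^{O(1)}$ such pairs, and $\pi_0H=\ell^{O(1)}$. Hence $|\mathcal L_J|\le\sqrt h\,\ell^{O(1)}$.

The *$J$-record* of a block object consists of its tag and its shares with $\nu\in\mathcal L_J$. A triple $(J,|W|,W)$, where $W$ is a set of at most $2b$ such records, can be encoded in $w$ bits, where $\sqrt h\le w\le\sqrt h\,\ell^{O(1)}$.

**The second network.** It has $w$ input wires for each block, called the *register* of the block. Suppose that register $i$ encodes $(J,n_i,W_i)$, where $W_i$ is the set of $J$-records of the sample points of block $i$, and suppose that $M\in\mathcal L_J$. The network then works in three steps.

First, it adds the numbers $n_i$ and distributes $M$ to the blocks. One gate per block reads $J,W_i,M$ and keeps only $M$, $n_i$, the tags and the shares with $\nu=M$. These occupy $\ell^{O(1)}$ bits. The same gate computes the known values of $f_M$ in its block.

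Second, the network evaluates $\hat f$ by standard erasure decoding. Let $E(x)=\prod(x-\alpha)$, the product being over the $T-M$ roots of unity at which no value is known. It is a product of $T$ factors, each equal to $x-\alpha$ or 1, and is found by a binary tree of multiplications. The polynomial $\hat fE$ has degree less than $T$ and known values at all $T$ roots, so an inverse Fourier transform gives its coefficients. At a root of $E$ we have

$$\hat f(\alpha)=(\hat fE)'(\alpha)/E'(\alpha).$$

A Fourier transform of length $t\mid2T$ takes $O(t\log t)$ field operations in $O(\log t)$ layers [14]. So this step takes $O(T\log^2T)$ operations in $O(\log^2T)$ layers, and each operation is one gate.

Third, a *final gate* for each block, placed in the last layer, receives $(M,n_i,\hat g_i)$. It has no outgoing wires.

On other inputs the gates are defined arbitrarily. The network has $K\ell^{O(1)}$ gates and $\ell^{O(1)}$ layers. We may take $w_{\rm in}=2w$ and $b\le\omega\le\ell^{O(1)}$. Use $\tau=\tau_2:=\omega^2\ell^4$. The cells in any one of its features have size at most $\sqrt h\,\ell^{O(1)}=o(h)$. All its cells together have size at most $K\sqrt h\,\ell^{O(1)}=o(N)$.

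Add one more lock $\Lambda_*$, a cell of size $2h$, and include it in every feature of every final gate. For the final gate of block $i$, the feature whose assignment encodes $(\nu,r,g)$ also includes all objects of block $i$ with $v_{\nu,r}=g(\xi)$.

**Readers.** Put $U=w\tau_2/b$. Give each block $2b$ numbered *toll* cells of size $U/10$. For every $J$, every block $i$, and every set $W$ of at most $2b$ $J$-records, the *reader* $(J,i,W)$ is the union of

- the objects of block $i$ whose $J$-record is in $W$;
- the lock $\Lambda_J$;
- the cells $e^{\beta_e}$ of register $i$, where $(\beta_e)$ encodes $(J,|W|,W)$;
- the first $|W|$ toll cells of block $i$.

**The remaining features.** Each lock has a *sweeper*, the union of the lock and a new cell of size $2h$. The cells and blocks introduced so far have total size $(1/2+o(1))N$, almost all of it in the pools. The remaining probability goes to one *filler* cell of class 0. Finally, every single object of class 0 is a feature.

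These singleton features determine the class, so the Bayes risk is zero. The number of features is at most $\exp(O(H\ell+w))$, and $\pi_1=(1+o(1))\pi_0$. These satisfy the bounds in Theorem 1 for a suitable $C$. For larger $d$ we add constant features.

### 3.5 Growth of the tree

The *main path* is the path that always goes to the child where the tested feature is 0. Each split on it removes the points held by the chosen feature. The anchor belongs to no feature, so it stays on this path.

**Lemma 5.** *For a regular sample and large $N$, the main path ends in a leaf with label 1. For each block $i$ it uses exactly one feature of the final gate, namely the one for $(M,n_i,\hat g_i)$. The other child of that split is a leaf with label 0.*

*Proof.* Regularity gives the tolerances of Lemma 3 for all untouched cells of both networks. We follow the path through four stages. The filler is untouched in the first three, so there $n\ge N/3$ and $\pi\le2.1\pi_0$.

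*Stage 1: measuring $M$.* As long as the blocks and locks are untouched, $\pi\ge0.9\pi_0$ and every feature is poor. Indeed, a feature that meets a block meets only one block and contains a lock, so its proportion of class 1 is at most $(1/2+o(1))\pi_0$. A feature that contains the key also contains the ballast, so its proportion is at most $(5/6+o(1))\pi_0$.

Suppose some counter is unused. Features outside the unused counters hold at most $H/2$ points of class 0. By Lemma 1(i), the chosen feature therefore belongs to an unused counter, and all its freely chosen objects are sample points. If its type is $\beta$, it leaves only $o(h)$ points in the pool and in $e^\beta$. Thus it writes $\beta$ on the wire, and the features of that counter then hold at most $2h+o(h)$ points.

After $j$ steps of type 0 we have exactly $\pi=m_0/(N-jH)$, where $m_0$ is the number of class 1 points in the sample. This ratio starts at $(1+o(1))\pi_0$ and would reach $(2+o(1))\pi_0$ at $j=K_1-1$. Each step changes it by $O(\pi_0H/N)$. By Lemma 4, the first step of type 1 comes after some number $J<K_1$ of steps, and

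$$|m_0-\pi^*(a,u)(N-JH)|\le(\pi_0H)^2+O(\pi_0H).$$

Since $0\le m_0-M\le3A$, condition (2) holds for $\nu=M$. So $M\in\mathcal L_J$.

This step removes the key and the ballast. From then on the two types hold $(0,H)$ and $(0,H')$, so all remaining counters are used with type 1. Exactly $J$ inputs of the first network are therefore zero.

*Stage 2: opening a lock.* All features are still poor. Those outside the first network hold at most $5h$ points of class 0, which is less than $4\sigma/5=64h$. By Lemmas 1(i) and 3, the path evaluates the first network until it removes $\Lambda_J$. No other lock has been touched. Only gates of the last layer can remain unused, so every feature now holds at most $160h$ points of class 0.

*Stage 3: reading the blocks.* For an untouched block $i$, call $(J,i,W_i)$ its *true reader*. It holds $(n_i,z_i)$, where $0.99bU\le z_i\le2bU=o(h)$. We claim that as long as an untouched block remains, the chosen feature is the true reader of such a block.

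Put $s=n_i+z_i$, so that $\pi s=o(b)$. For Gini, (1) gives

$$G(n_i,z_i)\ge\frac{(n_i-\pi s)^2}s,\qquad G(0,160h)=O(b^2/h).$$

For entropy it gives

$$G(n_i,z_i)\ge n_i\ln\frac{n_i}{\pi s}-n_i,\qquad G(0,160h)=O(b).$$

In both cases the first quantity is of larger order. By Lemma 1(i), a true reader beats every poor feature.

A rich feature holds $(a,z)$ with $1\le a\le n_i$, its class 1 points coming from one untouched block $i$. Suppose it is not the true reader of that block. By Lemma 1(ii), it is enough to show $z/a>z_i/n_i$. This is clear if it contains an untouched lock, since then $z\ge h>z_i$.

Otherwise it is a reader $(J,i,W)$ with $W\ne W_i$. The register parts of two such readers differ by at most $0.02U$ points, and a toll cell contains between $0.05U$ and $0.15U$ points. There are two cases.

- If $a=n_i$, then $|W|>n_i$. Hence $z\ge z_i+0.05U-0.02U>z_i$.
- If $a=n_i-r$ with $r\ge1$, then $|W|\ge n_i-r$. Since $z_i/n_i>0.4U$, we get $z\ge z_i-0.17rU>z_i(1-r/n_i)$.

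This proves the claim. After $K$ steps all points of the blocks have been removed, and every register has been written correctly.

*Stage 4: decoding.* Only the anchor points of class 1 remain. By Lemma 1(i), the method now always chooses a feature holding the most points.

A reader whose lock is untouched is beaten by the sweeper of that lock. Likewise, every feature of the second network is beaten by the sweeper of $\Lambda_*$ until $\Lambda_*$ is removed. A reader whose lock has been removed holds at most $2w\tau_2$ points, which is fewer than any unused gate of the second network holds. The same is true of singleton features. No other features meet the cells of that network.

Hence Lemma 3 applies to the steps that use the second network. Since $M\in\mathcal L_J$, the final gate of block $i$ is used with the assignment $(M,n_i,\hat g_i)$. The points it removes are all of class 0, so they form a leaf with label 0. After that, its pad and both cells of each of its incoming wires are empty. Its features hold no points and are never chosen again.

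Finally, singleton features have positive gain while any class 0 point remains. The path therefore ends with the anchor points alone. ∎

### 3.6 Finding the risk

*Proof of Theorem 1.* Fix a regular sample and draw a new object from block $i$. The main path has at most $N$ splits, and a reader involves at most $2b$ tags. So the object belongs to a reader used on that path with probability at most $2bN/p=o(1)$. Apart from this event, Lemma 5 shows that it is misclassified exactly when

$$g_{M,i,n_i}(\xi)=\hat g_i(\xi).$$

If these polynomials differ, this has probability at most $2b/p$. The blocks make up a fraction $1-o(1)$ of class 1. By Lemma 2 there is thus a sequence $\delta'_N\to0$ such that, over the random distribution and the sample,

$$|R_1-\theta_M|\le\delta'_N\quad\text{with probability }1-o(1).\tag{3}$$

Given a regular sample, the tree and the estimate, $\theta_M$ is still a fair bit. So $|\hat R_1-\theta_M|\ge1/2$ with conditional probability at least $1/2$. With (3), this proves (b) on average over the family, and hence for one of its members.

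For (a), write $R=R_0+\pi_1R_1$, where $R_0=\mathsf P(\lambda(x)=1,\,y=0)$. All members agree on class 0, so $R_0$ is a known function of the tree. Apply (b) to the estimate $(\hat R-R_0)/\pi_1$. ∎

## 4 Trees that minimize empirical risk

Now consider any method that minimizes empirical risk over all trees with at most $k$ splits. Here a much simpler family of distributions gives an error that does not tend to zero.

**Theorem 2.** *Fix $\varkappa>1/\ln2$ and put $\varepsilon=1-e^{-1/\varkappa}<1/2$. There is $\beta=\beta(\varkappa)$ with the following property. Suppose that $d\ge N^\beta$, $k\le N$ and $N/\ln\binom dk\to\varkappa$. Then for large $N$, every such method and every estimate, some distribution satisfies*

$$\mathsf P\big(|\hat R-R|\ge\varepsilon/2-o(1)\big)\ge0.06.$$

For example, one may take $d=\lceil N^\beta\rceil$ and $k\sim N/(\varkappa(\beta-1)\ln N)$.

*Proof.* Put $n=N-1$ and define $\varepsilon_N$ by $\binom dk(1-\varepsilon_N)^n=1/2$. Then $\varepsilon_N\to\varepsilon$.

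Under $\mathsf P_0$, class 0 has probability $1/N$ and consists of the zero vector. In class 1 the features are independent, and each is zero with probability $\varepsilon_N^{1/k}$. For a set $S$ of $k$ features, let $\mathsf P_S$ have the same class probabilities, but condition the law of class 1 on at least one feature of $S$ being 1.

Condition on the sample containing exactly one point of class 0. This event has probability $1/e+o(1)$. Call a set of features a *cover* if each of the $n$ points of class 1 has a 1 in it. Let $Z$ be the number of covers of cardinality $k$. Under $\mathsf P_0$ we have $\mathsf EZ=1/2$ and

$$\frac{\mathsf EZ(Z-1)}{(\mathsf EZ)^2}=\sum_{j=0}^{k-1}\frac{\binom kj\binom{d-k}{k-j}}{\binom dk}e^{n\psi(j/k)},\qquad \psi(t)=\ln\frac{1-2\varepsilon_N+\varepsilon_N^{2-t}}{(1-\varepsilon_N)^2}.\tag{4}$$

Here $\psi(0)=0$ and $e^{n\psi(1)}=2\binom dk$. Since $\varepsilon<1/2$, there is $\delta=\delta(\varkappa)>0$ such that, for large $N$ and $0\le t\le1$,

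$$\psi''(t)=\frac{(\ln\varepsilon_N)^2(1-2\varepsilon_N)\varepsilon_N^{2-t}}{(1-2\varepsilon_N+\varepsilon_N^{2-t})^2}\ge4\delta.$$

Hence $\psi(t)\le t\psi(1)-\delta\min(t,1-t)$. Also, because $j!\le(k!)^{j/k}$,

$$\binom{d-k}{k-j}\binom dk^{-(k-j)/k}\le\frac{(k!)^{(k-j)/k}}{(k-j)!}\le\binom kj.$$

So the term $j\ge1$ in (4) is at most $2(k^2e^{-\delta n/k})^{\min(j,k-j)}$. For large $N$ we have $n/k\ge\ln(d/k)\ge(\beta-1)\ln N$. With $\beta=1+3/\delta$, these terms sum to $O(1/N)$. The term $j=0$ is at most 1. Thus $Z=1$ with conditional probability at least $\mathsf EZ-\mathsf EZ(Z-1)\ge1/4-o(1)$.

Let $E_S$ be the event that the sample has one point of class 0 and that $S$ is its only cover of cardinality $k$. Let $E=\bigcup_SE_S$. We have shown that $\mathsf P_0(E)\ge1/(4e)-o(1)$.

On $E_S$ zero empirical risk is attainable. In any tree attaining it, the features tested on the path of the zero vector form a cover. A cover with fewer than $k$ elements would give $Z>1$. So this path tests exactly $S$ and uses all $k$ splits, and each leaf branching off it contains a point of class 1. The tree therefore computes the disjunction of $S$. Its risk is $r_N=(1-1/N)\varepsilon_N$ under $\mathsf P_0$ and zero under $\mathsf P_S$.

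On $E_S$ the likelihood ratio of the two sample laws is $2\binom dk$. Thus, for every event $B$ determined by the sample, the tree and the estimate,

$$\binom dk^{-1}\sum_S\mathsf P_S(E_S\cap B)=2\mathsf P_0(E\cap B).\tag{5}$$

Take $B=\{\hat R\ge r_N/2\}$. Either $\mathsf P_0(E\setminus B)$ or the quantity in (5) is at least $\frac23\mathsf P_0(E)$, which exceeds $0.06$ for large $N$. On the corresponding event the error is at least $r_N/2$. ∎

## 5 Confidence intervals and comparison with the VC estimate

The same families limit the one-sided confidence bounds considered in [1].

**Corollary.** *(a) In the setting of Theorem 1, let $\hat R_1$ be a confidence bound of fixed level $\eta>1/2$. For some distribution, with probability at least $\eta-1/2-o(1)$, we have both $R_1\le o(1)$ and $\hat R_1\ge1-o(1)$.*

*(b) In the setting of Theorem 2, let $\hat R$ be a confidence bound of level $0.95$. For large $N$ and some distribution, with probability at least $0.08$, both the empirical risk and $R$ are zero while $\hat R\ge\varepsilon-o(1)$.*

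*Proof.* (a) Average over the family. By (3), the event $\{\hat R_1<1-\delta_N',\ \theta_M=1\}$ has probability at most $1-\eta+o(1)$. By Lemma 2, the same holds with $\theta_M=0$. Subtract this from the probability $1/2-o(1)$ of a regular sample with $\theta_M=0$, and use (3) again.

(b) Validity under $\mathsf P_0$ gives $\mathsf P_0(E\cap\{\hat R\ge r_N\})\ge1/(4e)-0.05-o(1)$. Now apply (5). ∎

There are $L\le2(8d)^k$ trees with at most $k$ splits. By the union bound, with probability at least $\eta$ every such tree with zero empirical risk satisfies the VC estimate

$$R\le1-\big((1-\eta)/L\big)^{1/N}.$$

In the setting of Theorem 2, suppose also that $\ln d/\ln N\to\infty$. Then $\ln L\sim\ln\binom dk$, and the right side tends to $\varepsilon$. By part (b), at zero empirical risk and level $0.95$, no statistic of the sample gives a uniform asymptotic improvement on this estimate, even in its constant. The obstruction occurs on samples for which the tree is in fact error-free.

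## 6 Conclusions

Knowing the method and using the whole sample does not guarantee an accurate risk estimate for high-dimensional decision trees. For unpruned greedy trees with quasi-polynomially many features, the best distribution-free accuracy is no better than an inverse power of $\ln N$. For empirical risk minimization in the regime of Theorem 2, it does not tend to zero. In these settings, a confidence bound calibrated by simulation needs assumptions on the distribution to be both valid and accurate.

These are worst-case statements. Both constructions use a rare class and very deep trees, and the constant $C$ is large. They do not conflict with the experiments of [1] on small trees in low dimension. We have not settled whether Theorem 1 holds with polynomially many features or after pruning, or whether its bound on the total risk can be raised to a constant.
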